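# A Short Proof of Near-Optimality for Online A-B Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhat, Farias and Moallemi study how to assign arriving subjects to one of two treatments when there are many covariates. Their main result has two parts: a surrogate for the efficiency objective is solved exactly by a two-dimensional dynamic program if the covariates are elliptical, and the resulting policy is near-optimal for the true objective if they are Gaussian. This paper gives a short, self-contained proof of both parts. The main step is to measure the gap between the two objectives against the true loss, which is bounded. This removes the tail analysis of the original proof and gives a stronger, non-asymptotic guarantee. No theorem on random matrices or Markov decision processes is assumed.

## 1. Introduction

A clinical trial that compares a drug with a placebo faces the same design question as a website that compares two layouts. Subjects differ in ways that affect their responses, so the two groups should be as alike as possible. Two things make this hard when each subject must be assigned on arrival:

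1. **An Unknown Yardstick:** The efficiency of the experiment depends on the imbalance between the groups, measured in a norm set by the sample covariance of all subjects. That norm is known only at the end.
2. **A Large State:** Even for a fixed norm, the imbalance has one coordinate per covariate. Direct dynamic programming is then impractical.

Bhat, Farias and Moallemi (2015), henceforth BFM, overcome both difficulties. Their Theorem 4 shows that little is lost by using the population covariance in place of the sample covariance. Their Theorem 5 shows that the resulting surrogate problem needs only two state variables. Together these theorems give their main result, a tractable and near-optimal online design.

### 1.1. This Paper

This paper proves both theorems and both of their corollaries. The proof is simpler in three ways:

1. **No tail analysis of the policy.** Let $B$ be the true loss, $A$ the surrogate loss, and $\Gamma$ the whitened sample second moment matrix of the $n$ subjects. On every sample path, and for every $\eta\ge0$,
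$$|A-B|\le \eta B+n^2(\|\Gamma-I\|-\eta)_+ .$$
The last term does not involve the policy. This line replaces the split into good and bad sample paths, the quantile comparison and the incomplete Gamma estimates of BFM (Appendix E, Lemmas 9–11). It also removes two of their three additive error terms.

2. **No imported random matrix theorem.** The last term is bounded by testing $\Gamma-I$ on one random vector. This takes a ratio of two volumes and a one-dimensional Gaussian integral.

3. **No high-dimensional dynamic program.** BFM first establish a general dynamic program by citing the theory of Markov decision processes, and then reduce it. Here the two-dimensional recursion is verified directly.

### 1.2. Related Literature

Sequential balancing goes back to Efron (1971) and Pocock and Simon (1975). Atkinson (1982) tied it to the efficiency of least squares. The formulation, the surrogate and the recursion used here are due to BFM. So are two ideas that I keep: comparing the two losses through the spectrum of $\Gamma$, and reducing the state by rotational symmetry.

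All numbering and comparisons refer to the 2015 draft. A journal version appeared as Bhat et al. (2020). I have not been able to consult its proofs, and I know of no other proof of the result. Avoiding Lemma 10 of the draft also repairs a gap. Its proof takes $k^ke^{-k}/k!$ to be $O(k^{-3/2})$, whereas this quantity is asymptotic to $(2\pi k)^{-1/2}$.

The remaining techniques are standard. Lemma 1 below is a form of the usual covariance estimate (Vershynin, 2012, Theorem 5.39). Its proof is an averaged version of the volumetric net argument, and averaging over test vectors also appears in Oliveira (2016). The verification step is the martingale principle of optimal control (see, e.g., Davis and Varaiya, 1973). These works are cited for credit only.

**Related but Distinct Problems.** Wen et al. (2026) extend the dynamic programming approach to misspecified models, with value functions approximated by neural networks. Tao and Zhang (2026) bound the imbalance of biased-coin rules in growing dimension. Fiedler et al. (2026) study online balancing of Gaussian vectors in the $\ell^\infty$ norm. BFM also treat an offline problem, which they regard as secondary and which is not considered here.

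## 2. Model

This section recalls the model of BFM and writes its objective as a loss.

### 2.1. Setup

There are $n$ subjects. Subject $k$ has covariates $Z_k=(1,Y_k)\in\mathbb R^p$, where $p<n$, and receives a treatment $x_k\in\{\pm1\}$. The response is $x_k\theta+Z_k^\top\kappa$ plus independent noise of mean zero and variance $\sigma^2$.

Let $Z$ be the matrix with rows $Z_k^\top$, and let $P$ be the orthogonal projection onto its column space. When $Z$ has full rank, the *efficiency* of the allocation $x$ is $x^\top(I-P)x/\sigma^2$. This is the inverse variance of the least squares estimate of $\theta$.

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $y_+=\max(y,0)$.

### 2.2. Optimization Problem

A *policy* chooses each $x_k$ as a measurable function of $Z_1,\dots,Z_k$ and, optionally, an independent random seed. Put $\Gamma=Z^\top Z/n$ and $S=Z^\top x$. The *true loss* is
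$$B=S^\top\Gamma^{-1}S=n\,x^\top Px .$$
Since $P$ is a projection and $\|x\|^2=n$,
$$0\le B\le n^2. \tag{1}$$
A policy $\mu$ has expected loss and expected efficiency
$$D_\mu=\mathbb E_\mu[B],\qquad \mathrm{Eff}_\mu=\frac{n^2-D_\mu}{n\sigma^2}.$$
The online design problem is to minimize $D_\mu$. Write $D^*=\inf_\mu D_\mu$ and $\mathrm{Eff}^*=\sup_\mu \mathrm{Eff}_\mu$.

## 3. Sequential Problem

Section 3.1 defines the surrogate problem. Sections 3.2 and 3.3 state the two parts of the main result, and Sections 3.4 and 3.5 prove them.

### 3.1. Formulation and Surrogate Problem

Fix a positive definite matrix $\Sigma$. The two covariate models are Assumptions 4 and 2 of BFM.

**Assumption 1 (elliptical).** *The $Y_k$ are independent copies of $R\Sigma^{1/2}U$. Here $U$ is uniform on the unit sphere of $\mathbb R^{p-1}$, and $R\ge0$ is independent of $U$ with $\mathbb E[R^2]=p-1$.*

**Assumption 2 (Gaussian).** *The $Y_k$ are independent $N(0,\Sigma)$ vectors.*

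Assumption 2 is a special case of Assumption 1, and it makes $Z$ full rank almost surely. Define the running imbalances
$$\delta_k=\sum_{j\le k}x_j,\qquad \Delta_k=\sum_{j\le k}x_jY_j ,$$
so that $S=(\delta_n,\Delta_n)$. The *surrogate problem* is to minimize $\mathbb E_\mu[A]$, where
$$A=\delta_n^2+\Delta_n^\top\Sigma^{-1}\Delta_n .$$

If $p=1$, then $A=B$ and the state is the single number $\delta_k$, so we take $p\ge2$. Replacing $Y_k$ by $\Sigma^{-1/2}Y_k$ preserves both losses and the set of policies. We therefore **take $\Sigma=I$ from now on**, so that $A=\|S\|^2$. In the original coordinates, $\|\Delta\|^2$ should be read as $\Delta^\top\Sigma^{-1}\Delta$.

### 3.2. Approximation Guarantee for the Surrogate Problem

Let $\hat\mu$ be any optimal policy for the surrogate problem. Theorem 2 below constructs one.

**Theorem 1.** *Under Assumption 2, let $0<\epsilon\le1$ and $\rho>0$ satisfy $n\ge 8000\max(p,\log(2/\rho))/\epsilon^2$. Then*
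$$D_{\hat\mu}\le(1+\epsilon)D^*+\rho n^2 .$$

Theorem 4 of BFM assumes $n\ge L\max(p,l\log(2/\rho))/\epsilon^2$ for universal constants $L$ and $l$. It concludes that, as $n\to\infty$,
$$D_{\hat\mu}\le c(\epsilon)D^*+\rho n^2+\rho n^2p+O\Big(\sqrt{n/(p-1)}\Big). \tag{2}$$
Their proof needs $\epsilon<1$ and gives $c(\epsilon)=(1+\epsilon)^2/(1-\epsilon)^2$. The statement in my copy of the draft has $c(\epsilon)=(1+\epsilon)^2$. Theorem 1 implies (2) with either factor. The printed statement also allows $\epsilon>1$, and Appendix A covers that range for completeness.

In terms of efficiency, the guarantee reads as follows.

**Corollary 1.** *Under Assumption 2, fix $L\ge8000$ and $0<\epsilon<1$, and let $p=p_n$ satisfy $\limsup_n p_n/n<\epsilon^2/L$. Then, as $n\to\infty$,*
$$\frac{\mathrm{Eff}_{\hat\mu}}{\mathrm{Eff}^*}\ge1-\frac{\epsilon^3}{L-\epsilon^2}-o(1).$$

This implies Corollary 1 of BFM, where the subtracted fraction is larger by a factor $4/(1-\epsilon^2)$.

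**Proof of Corollary 1.** Assigning treatments by independent fair coins shows that $D^*\le n\,\mathbb E[\operatorname{tr}P]=np$. For large $n$, Theorem 1 applies with $\rho=n^{-2}$. Hence
$$1-\frac{\mathrm{Eff}_{\hat\mu}}{\mathrm{Eff}^*}=\frac{D_{\hat\mu}-D^*}{n^2-D^*}\le\frac{\epsilon np+1}{n^2-np}\le\frac{\epsilon^3}{L-\epsilon^2}+o(1).\qquad\blacksquare$$

### 3.3. State Space Collapse

For $m\in\mathbb Z$ and $\lambda\ge0$, define $q^1(m,\lambda)=m^2+\lambda$ and
$$q^{\ell+1}(m,\lambda)=\mathbb E\Big[\min_{u\in\{\pm1\}}q^\ell\big(m+u,\ \lambda+2uRU_1\sqrt\lambda+R^2\big)\Big]. \tag{3}$$
The factor $u$ in the cross term is missing from the display in BFM's Theorem 5, but appears in their proof.

The second argument in (3) is nonnegative because $|U_1|\le1$. Each $q^\ell$ is nonnegative and measurable. It is also finite, since bounding the minimum by the average over $u$ gives $q^\ell(m,\lambda)\le m^2+\lambda+(\ell-1)p$ by induction.

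**Theorem 2.** *Under Assumption 1:*

1. *From the state $(\delta_k,\Delta_k)$ reached after $k$ allocations, the least achievable expected value of $A$ is $q^{n-k+1}(\delta_k,\|\Delta_k\|^2)$.*
2. *A policy is optimal for the surrogate problem if, at every time $k$, it chooses*
$$x_k\in\operatorname*{argmin}_{u\in\{\pm1\}}\ q^{n-k+1}\big(\delta_{k-1}+u,\ \|\Delta_{k-1}+uY_k\|^2\big). \tag{4}$$

**Corollary 2.** *Under Assumption 2, the recursion (3) becomes*
$$q^{\ell+1}(m,\lambda)=\mathbb E\Big[\min_{u\in\{\pm1\}}q^\ell\big(m+u,\ (\sqrt\lambda+ug)^2+\xi\big)\Big],$$
*where $g\sim N(0,1)$ and $\xi\sim\chi^2_{p-2}$ are independent, and $\xi=0$ if $p=2$.*

These are Theorem 5 and Corollary 2 of BFM. Combined with Theorem 1, they show that the rule (4), which needs only functions of two variables, is near-optimal for Gaussian covariates.

### 3.4. Proof of Theorem 1

Write $W=\Gamma-I$. We need one estimate, and it concerns the covariates alone.

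**Lemma 1.** *Under Assumption 2, for $0\le t\le n/24$,*
$$\mathbb E\big[e^{t\|W\|}\big]\le2\cdot4^p\,e^{72t^2/n}.$$

**Proof.** Let $w$ be uniform in the unit ball of $\mathbb R^p$ and independent of $Z$. It suffices to show that
$$4^{-p}\,\mathbb E\big[e^{t\|W\|}\big]\ \le\ \mathbb E\big[e^{6t|w^\top Ww|}\big]\ \le\ 2e^{72t^2/n}.$$

For the first inequality, condition on $Z$. Let $v$ be a unit eigenvector of $W$ whose eigenvalue has absolute value $\|W\|$. The ball with center $3v/4$ and radius $1/4$ lies in the unit ball, so it contains $w$ with probability $4^{-p}$. On that event, $w=\alpha v+h$ with $h\perp v$, $\alpha\ge1/2$ and $\|h\|\le1/4$. Since $v^\top Wh=0$,
$$|w^\top Ww|\ge(\alpha^2-\|h\|^2)\|W\|\ge\|W\|/6 .$$

For the second inequality, condition on $w$. Then
$$n\,w^\top Ww=\sum_{k=1}^n\big((w^\top Z_k)^2-\|w\|^2\big)$$
is a sum of $n$ independent copies of $X=(a+bg)^2-a^2-b^2$. Here $g\sim N(0,1)$, $a=w_1$ and $a^2+b^2=\|w\|^2\le1$. For $|s|\le1/4$, completing the square in the Gaussian integral gives
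$$\log\mathbb E[e^{sX}]=-\tfrac12\log(1-2sb^2)-sb^2+\frac{2s^2a^2b^2}{1-2sb^2}\le2s^2b^4+4s^2a^2b^2\le2s^2,$$
where we used $-\log(1-y)-y\le y^2$ for $|y|\le1/2$. Now take $s=\pm6t/n$ and use $e^{|y|}\le e^y+e^{-y}$. $\blacksquare$

**Proof of Theorem 1.** Put $z=\Gamma^{-1/2}S$, so that $B=z^\top z$ and $A=z^\top\Gamma z$. By (1), for every allocation and every $\eta\ge0$,
$$|A-B|=|z^\top Wz|\le\|W\|\,B\le\eta B+n^2(\|W\|-\eta)_+ . \tag{5}$$
The last term has expectation $r(\eta)=n^2\,\mathbb E[(\|W\|-\eta)_+]$ under every policy. Since $\hat\mu$ minimizes the expectation of $A$, any policy $\mu$ satisfies
$$(1-\eta)D_{\hat\mu}-r(\eta)\ \le\ \mathbb E_{\hat\mu}[A]\ \le\ \mathbb E_\mu[A]\ \le\ (1+\eta)D_\mu+r(\eta). \tag{6}$$
Take $\eta=\epsilon/3$. As $\epsilon\le1$, we have $(1+\eta)/(1-\eta)\le1+\epsilon$ and $2/(1-\eta)\le3$. Taking the infimum over $\mu$ gives
$$D_{\hat\mu}\le(1+\epsilon)D^*+3r(\epsilon/3).$$

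It remains to bound $r$. Lemma 1 and the inequality $y_+\le e^{ty}/t$ give
$$r(\eta)\le\frac{2n^2}{t}\,4^p\,e^{72t^2/n-t\eta},\qquad0<t\le n/24. \tag{7}$$
For $\eta=\epsilon/3$ and $t=n\epsilon/432$, the exponent is $-n\epsilon^2/2592$. The hypothesis on $n$ gives $t\ge3$ and $n\epsilon^2/2592\ge2p+\log(2/\rho)$. Since $4<e^2$, it follows that $r(\epsilon/3)\le\rho n^2/3$. $\blacksquare$

### 3.5. Proof of Theorem 2

The claimed continuation cost can only rise in expectation along any policy, and it stays level under the rule (4).

**Proof of Theorem 2.** Put $J_k(\delta,\Delta)=q^{n-k+1}(\delta,\|\Delta\|^2)$. For fixed $\Delta$,
$$\|\Delta+uRU\|^2=\|\Delta\|^2+2uR\,\Delta^\top U+R^2 .$$
By rotational symmetry, $(R,\Delta^\top U)$ has the law of $(R,\|\Delta\|U_1)$. So (3) says that, for $k<n$,
$$J_k(\delta,\Delta)=\mathbb E\Big[\min_{u\in\{\pm1\}}J_{k+1}(\delta+u,\Delta+uY_{k+1})\Big].$$
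Under any policy, $Y_{k+1}$ is independent of the history $\mathcal H_k$ of the first $k$ covariates and allocations. Therefore
$$J_k(\delta_k,\Delta_k)\le\mathbb E\big[J_{k+1}(\delta_{k+1},\Delta_{k+1})\,\big|\,\mathcal H_k\big],$$
with equality if $x_{k+1}$ obeys (4). Since $J_n(\delta_n,\Delta_n)=A$, iterating gives $J_k(\delta_k,\Delta_k)\le\mathbb E[A\mid\mathcal H_k]$, with equality if all later allocations obey (4). The argument applies from any starting state, which proves the first claim. The case $k=0$ proves the second. $\blacksquare$

**Proof of Corollary 2.** Here $RU$ is a standard Gaussian vector in $\mathbb R^{p-1}$. Let $g$ be its first coordinate and $\xi$ the sum of the squares of the others. Substitute $RU_1=g$ and $R^2=g^2+\xi$ in (3). $\blacksquare$

## 4. Conclusion

The result of BFM rests on two facts. Rotational symmetry solves the surrogate problem. Boundedness of the true loss turns the cost of using the surrogate into a question about the covariates alone. Two directions remain:

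1. **Other covariate laws.** The comparison (6) needs only finite second moments and a full-rank $Z$. Any bound on $r(\eta)$ for a heavier-tailed elliptical law therefore gives a guarantee for the rule (4).
2. **Sharp rates.** For $p\ge\log n$, Theorem 1 bounds the relative excess loss by a multiple of $\sqrt{p/n}$, up to the additive term. I have not optimized the constant, and I do not know whether this order is sharp.

## A. Approximation Guarantee for Large Tolerances

This appendix proves (2) with $c(\epsilon)=(1+\epsilon)^2$ for $\epsilon>1$. BFM's proof does not treat this range, and nothing above depends on it.

**Proposition 1.** *Under Assumption 2, let $L=300\cdot8000^3$, $\epsilon>1$ and $n\ge Lp/\epsilon^2$. If $n$ exceeds a universal constant, then $D_{\hat\mu}\le(1+\epsilon)^2D^*+1$.*

**Proof.** If $p\le n/8000$, apply Theorem 1 with tolerance $1$ and $\rho=n^{-2}$.

Suppose instead that $p>n/8000$. Fix a policy $\mu$, and put $S_k=(\delta_k,\Delta_k)$ and $v_k=\mathbb E_\mu\|S_k\|^2$. The vector $Z_{k+1}$ is independent of $S_k$ and has second moment matrix $I$, so $\mathbb E_\mu|S_k^\top Z_{k+1}|\le\sqrt{v_k}$. Expanding the square and using $2\sqrt v\le2v/p+p/2$ gives
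$$v_{k+1}\ge v_k-2\sqrt{v_k}+p\ge(1-2/p)\,v_k+p/2 .$$
Since $v_0=0$ and $2\le p<n$,
$$\mathbb E_\mu[A]=v_n\ge\frac{p^2}{4}\big(1-(1-2/p)^n\big)\ge\frac{p^2}{4}(1-e^{-2})\ge\frac{p^2}{5}.$$
(Tao and Zhang (2026, Theorem 3.1) obtain a lower bound of this order for biased-coin rules.)

Now take $\eta=39$ and $t=n/24$ in (7). This gives $r(39)\le48n\,4^ne^{-3n/2}$, which tends to zero. The last inequality of (6) then yields $p^2/5\le40D^*+o(1)$, so $D^*\ge p^2/300$ for large $n$. Finally, $\epsilon^2\ge Lp/n>300\cdot8000^2$, and therefore
$$D_{\hat\mu}\le n^2<8000^2p^2\le300\cdot8000^2D^*\le\epsilon^2D^*.\qquad\blacksquare$$

Since $1\le\sqrt{n/(p-1)}$, Theorem 1 and Proposition 1 together give (2) with $c(\epsilon)=(1+\epsilon)^2$ for every $\epsilon>0$, using this $L$ and $l=1$.
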